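# Certified quasiconvex neural networks: universal approximation theorem and finite criterion for hyperelastic energies beyond polyconvexity

Claude

*Autonomous unpublished manuscript*

**Abstract:** The universal approximation theorem of Geuken et al. (2025) and its later extensions are confined to polyconvex energies. This paper extends it to quasiconvex energies, the class singled out by weak lower semicontinuity. A finite network is constructed that is frame-indifferent, has a prescribed material symmetry and is exactly quasiconvex for every choice of its weights. On compact sets it approximates every continuous energy with these invariances that is a supremum of finite quasiconvex functions. This covers all finite quasiconvex energies and all polyconvex ones. Stresses, tangent moduli and higher derivatives are approximated simultaneously whenever they are continuous. The key ingredient is a new criterion: if $f$ has an $L$-Lipschitz gradient and satisfies Morrey's inequality on one finite element mesh of width $n^{-4n}$, then $f+(16L/n)|F|^2$ is quasiconvex. The networks also approximate quasiconvex hulls from below, with convergence of minimizers. The construction is explicit but very large, and the results are theoretical.

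**Keywords:** artificial neural networks, hyperelasticity, quasiconvexity, universal approximation, relaxation

## 1 Introduction

### 1.1 Motivation for neural networks beyond polyconvexity

A neural network used as a hyperelastic energy should lead to solvable boundary value problems, whatever its weights are. The established way to achieve this combines polyconvexity (Ball, 1977) with input convex networks (Amos et al., 2017), as in Klein et al. (2022) and Linden et al. (2023).

Geuken et al. (2025) showed that, for isotropic materials, this need not exclude any polyconvex energy. Their convex signed singular value neural networks (CSSV-NNs) approximate frame-indifferent, isotropic polyconvex energies uniformly on compact sets. Schneider (2026) removed the isotropy assumption and obtained convergence of energies and stresses. These two theorems are the closest predecessors of the present work. Gammer (2026) treated symmetric polyconvexity at small strains.

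Polyconvexity is itself a restriction, however. Relaxed and homogenized energies are quasiconvex, but they need not be polyconvex (Braides, 1994; Dacorogna, 2008). Practical limitations of polyconvex networks are discussed by Klein et al. (2026). The present study therefore addresses quasiconvexity in the sense of Morrey (1952). This notion is different from convexity of sublevel sets, for which networks of the same name exist (Park and Kim, 2026).

### 1.2 Physical and mathematical constraints for hyperelastic modeling

Let $|\cdot|$ be the Frobenius norm and $B_r=\{F\in\mathbb R^{3\times3}:|F|\le r\}$. Let $Y=(0,1)^3$, and let $\|\cdot\|$ be the norm of $L^2(Y)$. Derivatives with respect to $F$ are measured in the operator norms of multilinear forms. The following requirements are considered for an energy $\Psi$ with stress $\partial\Psi/\partial F$.

1. **Frame-indifference and material symmetry.** For a fixed closed subgroup $\mathcal G\subset SO(3)$,
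$$\Psi(QFG)=\Psi(F)\qquad\forall\,Q\in SO(3),\ G\in\mathcal G.\tag{1}$$
Such functions are called *invariant*. Isotropy is the case $\mathcal G=SO(3)$.

2. **Quasiconvexity.** A continuous function $f:\mathbb R^{3\times3}\to\mathbb R$ is *quasiconvex* if
$$J_f(A,\varphi):=\int_Y f(A+\nabla\varphi)\,dy-f(A)\ge0\tag{2}$$
for all matrices $A$ and all Lipschitz fields $\varphi:\overline Y\to\mathbb R^3$ that vanish on $\partial Y$.

3. **Growth conditions.** If desired, $\Psi=\infty$ for $\det F\le0$, and $\Psi\to\infty$ as $\det F\to0^+$ or $|F|\to\infty$.

To admit infinite values, let $\mathcal Q$ be the class of functions $\mathbb R^{3\times3}\to\mathbb R\cup\{\infty\}$ that are pointwise suprema of finite quasiconvex functions. This class is closed under addition. It contains every polyconvex energy, that is, every lower semicontinuous convex function of $(F,\operatorname{cof}F,\det F)$, since such an energy is a supremum of affine functions of the minors.

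The following standard facts are used (Dacorogna, 2008, Chapters 5, 6, 8 and 9). Here $\Omega\subset\mathbb R^3$ is a bounded Lipschitz domain.

- **(Q1)** A quasiconvex $f$ also satisfies (2) for $Y$-periodic Lipschitz fields. Quasiconvexity is preserved by the substitutions $F\mapsto QFG$, by non-negative linear combinations, by mollification and by finite-valued suprema.
- **(Q2)** If $g$ is continuous and bounded below, its largest quasiconvex minorant, the *quasiconvex hull*, is
$$g^{\rm qc}(A)=\inf_\varphi\int_Y g(A+\nabla\varphi)\,dy,$$
with $\varphi$ as in (2). By (Q1), the hull is invariant if $g$ is.
- **(Q3)** If $f$ is quasiconvex and $-C\le f\le C(1+|F|^2)$, then $u\mapsto\int_\Omega f(\nabla u)$ is sequentially weakly lower semicontinuous on $H^1$.
- **(Q4)** Let $g$ be continuous with $c|F|^p-C\le g\le C(1+|F|^p)$, where $c>0$ and $p>1$. Then $\int_\Omega g(\nabla u)$ and $\int_\Omega g^{\rm qc}(\nabla u)$ have the same infimum on $u_0+W_0^{1,p}$, for every $u_0\in W^{1,p}$.

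### 1.3 Open challenge of a universal and exactly quasiconvex approximation

Condition (2) involves oscillations on arbitrarily many length scales, while a network can carry out only finitely many operations. To our knowledge, no earlier finite architecture is both exactly quasiconvex and universal among quasiconvex energies. This work provides:

- A sufficient and necessary criterion for strong quasiconvexity that uses a single finite element mesh (Theorem 1)
- A network that satisfies (1) and (2) for all weights (Proposition 2)
- A universal approximation theorem for the class $\mathcal Q$, for every symmetry group and every order of derivatives (Theorem 5)
- Monotone approximation of quasiconvex hulls, with convergence of minimizers (Theorem 7)

Section 2 compares two existing approaches with the new criterion. Section 3 defines the network, and Section 4 proves its universality. Section 5 treats hulls and minimizers. Section 6 gives an isotropic energy that the new theorem covers and that no polyconvex network can approximate. Section 7 concludes.

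## 2 Designing quasiconvex functions

### 2.1 Approach 1: Sufficient conditions based on minors

Polyconvexity reduces (2) to ordinary convexity in more variables. For isotropic energies it is equivalent to the existence of a convex representation in
$$m(\nu)=(\nu_1,\nu_2,\nu_3,\nu_1\nu_2,\nu_1\nu_3,\nu_2\nu_3,\nu_1\nu_2\nu_3),$$
where $\nu$ is the vector of signed singular values (Wiedemann and Peter, 2023). This is the basis of CSSV-NNs. Jensen's inequality in the minors passes to limits, so larger networks of this kind cannot reach general quasiconvex energies.

### 2.2 Approach 2: Necessary conditions based on selected test fields

Testing (2) with simple laminates gives rank-one convexity, which is not sufficient (Šverák, 1992). In fact, no local condition characterizes quasiconvexity (Kristensen, 1999a).

Finite element fields have been used to search for violations of (2) (Dacorogna and Haeberly, 1998; Voss et al., 2022). Passing such a test does not by itself prove quasiconvexity. For example, $|F|^2-(1+\delta)F_{11}^2$ is not rank-one convex for $\delta>0$. Yet it satisfies (2) on any given finite-dimensional space of test fields if $\delta$ is small.

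### 2.3 Approach 3: A single mesh with an explicit margin

The gap in Approach 2 can be bounded uniformly. Fix an integer $n\ge6$, called the *level*, and set
$$N=n^{4n}.$$
Divide $Y$ into $N^3$ equal cubes. Divide each cube into the six tetrahedra determined by the orderings of its three local coordinates. Each tetrahedron has volume $1/(6N^3)$ and has an edge of length $1/N$ parallel to each coordinate axis.

Let $V_N$ be the space of continuous, piecewise affine vector fields on this mesh that vanish on $\partial Y$. A function $f$ *passes the test of level $n$* if $J_f(A,\varphi)\ge0$ for all $A$ and all $\varphi\in V_N$.

**Theorem 1 (Finite element criterion for quasiconvexity).** *Let $f\in C^1(\mathbb R^{3\times3})$ have an $L$-Lipschitz gradient, $L>0$. If $f$ passes the test of level $n$, then*
$$f+\frac{16L}{n}|F|^2\quad\text{is quasiconvex.}$$

*Consequently, for any $f$ with $L$-Lipschitz gradient, $f-\delta|F|^2$ is quasiconvex for some $\delta>0$ if and only if $f-(32L/n)|F|^2$ passes the test of level $n$ for some $n>64$.*

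The proof removes a small part of the spectrum of a test field, so that the rest falls into well separated frequency bands. After rescaling, each band is resolved by the same mesh. Two classical ideas enter: separated frequencies behave like martingale increments (Bourgain, 1983), and the cost of cutting can be averaged over the position of the cuts (Hochbaum and Maass, 1985).

*Proof.* Consider the Taylor remainder
$$R(A,P)=f(A+P)-f(A)-Df(A):P=\int_0^1\big(Df(A+sP)-Df(A)\big):P\,ds.$$
The bound $|\partial_PR|\le L|P|$ and the integral formula give, respectively,
$$|R(A,P)-R(A,P')|\le\tfrac L2(|P|+|P'|)\,|P-P'|,\tag{3}$$
$$|R(A,P)-R(A',P)|\le2L\,|A-A'|\,|P|.\tag{4}$$
If $u$ is periodic or vanishes on $\partial Y$, then $J_f(A,u)=\int_YR(A,\nabla u)$ and $J_{|\cdot|^2}(A,u)=\|\nabla u\|^2$. It thus suffices to prove
$$J_f(A,u)\ge-\frac{16L}{n}\|\nabla u\|^2\tag{5}$$
for periodic $u\in H^1$. By (3) and density, we may take $u$ to be a trigonometric polynomial with mean zero and frequencies $\xi\in2\pi\mathbb Z^3$.

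*Step 1: One frequency band.* Suppose that all frequencies of $u$ satisfy $\lambda\le|\xi|\le\lambda N/n^4$ for some $\lambda>0$. Put $\ell=n^3/\lambda$. We claim that every smooth periodic matrix field $Z$ satisfies
$$\int_Y\big(f(Z+\nabla u)-f(Z)\big)\ge-\frac{9L}{n}\|\nabla u\|^2-4L\ell\,\|\nabla Z\|\,\|\nabla u\|.\tag{6}$$

For $x\in Y$ and $y\in\overline Y$, define
$$v_x(y)=\ell^{-1}u(x+\ell y),\qquad\chi(y)=\min\{1,n^2\operatorname{dist}(y,\partial Y)\}.$$
Let $\varphi_x\in V_N$ be the nodal interpolant of $\chi v_x$. Write $\|\cdot\|_x$ for the $L^2(Y)$ norm in the variable $x$. Periodicity and Parseval's identity give, for all $y,y'$,
$$\|v_x(y)\|_x\le n^{-3}\|\nabla u\|,\qquad\|\partial_iv_x(y)\|_x=\|\partial_iu\|,$$
$$\|\partial_iv_x(y)-\partial_iv_x(y')\|_x\le\frac Nn|y-y'|\,\|\partial_iu\|.$$

Let $y$ lie in the interior of a tetrahedron, and let $[p,p']$ be its edge with $p'=p+e_i/N$. Then
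$$\begin{aligned}
\partial_i\varphi_x(y)-\partial_iv_x(y)={}&\chi(p')\int_0^1\big(\partial_iv_x(p+se_i/N)-\partial_iv_x(y)\big)\,ds\\
&+\big(\chi(p')-1\big)\partial_iv_x(y)+N\big(\chi(p')-\chi(p)\big)v_x(p).
\end{aligned}$$
In the norm $\|\cdot\|_x$, the three terms are bounded by $\sqrt3\,\|\partial_iu\|/n$, by $\|\partial_iu\|$ and by $\|\nabla u\|/n$. Since $n^2$ divides $N$, the second term vanishes outside the boundary layer of thickness $n^{-2}$. This layer has volume at most $6n^{-2}$. Summing squares over $i$ and integrating over $y$ for each term, we obtain
$$\|\nabla\varphi_x-\nabla v_x\|_{L^2(Y\times Y)}\le\frac{\sqrt3+\sqrt6+\sqrt3}{n}\|\nabla u\|\le\frac6n\|\nabla u\|.\tag{7}$$

By periodicity,
$$\int_YR(Z,\nabla u)=\int_Y\!\int_YR\big(Z(x+\ell y),\nabla v_x(y)\big)\,dy\,dx.$$
First replace $Z(x+\ell y)$ by $Z(x)$. Since $\|Z(x+\ell y)-Z(x)\|_x\le\sqrt3\,\ell\|\nabla Z\|$, inequality (4) bounds the change by $2\sqrt3\,L\ell\|\nabla Z\|\|\nabla u\|$.

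Next replace $\nabla v_x$ by $\nabla\varphi_x$. By (3) and (7), the change is at most
$$\frac L2\Big(2+\frac6n\Big)\frac6n\|\nabla u\|^2\le\frac{9L}n\|\nabla u\|^2.$$
The resulting integral is $\int_YJ_f(Z(x),\varphi_x)\,dx$, which is non-negative by assumption.

It remains to estimate the linear term. Integration by parts gives
$$\Big|\int_YDf(Z):\nabla u\Big|\le\sqrt3\,L\|\nabla Z\|\,\|u\|\le\sqrt3\,n^{-3}L\ell\,\|\nabla Z\|\,\|\nabla u\|.$$
As $2\sqrt3+\sqrt3\,n^{-3}<4$, this proves (6).

*Step 2: Separated bands.* Now let $u$ be any trigonometric polynomial with mean zero. For $k\ge0$, call $\{n^{4k}\le|\xi|<n^{4k+4}\}$ the $k$-th shell. For $r\in\{0,\dots,n-1\}$, let $w_r$ be the part of $u$ in the shells with $k\equiv r\pmod n$.

Fix $r$ and write $u-w_r=\sum_{j\ge0}u_j$, where $u_j$ collects the shells with $r+(j-1)n<k<r+jn$. This sum is finite. The frequencies of $u_j$ lie between
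$$\lambda_j=n^{4r+4}N^{j-1}\qquad\text{and}\qquad n^{4r}N^j=\lambda_jN/n^4.$$
Set $\ell_j=n^3/\lambda_j$ and $Z_j=A+\sum_{i<j}\nabla u_i$. By orthogonality,
$$\sum_j\ell_j^2\|\nabla Z_j\|^2\le\frac1{n^2}\sum_j\sum_{i<j}N^{2(i+1-j)}\|\nabla u_i\|^2\le\frac{\|\nabla u\|^2}{n^2(1-N^{-2})}\le\Big(\frac5{4n}\Big)^2\|\nabla u\|^2.$$
Apply (6) to each pair $(Z_j,u_j)$ and sum over $j$. The left-hand sides telescope, and the Cauchy–Schwarz inequality yields
$$J_f(A,u-w_r)\ge-\frac{14L}n\|\nabla u\|^2.\tag{8}$$

*Step 3: Restoring the removed shells.* Taylor's formula gives
$$J_f(A,u-w_r)\le J_f(A,u)-\int_YDf(A+\nabla u):\nabla w_r+\frac L2\|\nabla w_r\|^2.$$
We have $\sum_rw_r=u$ and $\sum_r\|\nabla w_r\|^2=\|\nabla u\|^2$. Since $\nabla u$ has mean zero, we also have $|\int_YDf(A+\nabla u):\nabla u|\le L\|\nabla u\|^2$. Summing over $r$ and using (8) therefore gives
$$-14L\|\nabla u\|^2\le n\,J_f(A,u)+\tfrac32L\|\nabla u\|^2.$$
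This proves (5).

Finally, consider the equivalence. If $f-\delta|F|^2$ is quasiconvex, choose $n>64$ with $32L/n\le\delta$. Conversely, for $n>64$ the gradient of $f-(32L/n)|F|^2$ has a Lipschitz constant smaller than $2L$. The first assertion then requires a correction smaller than $(32L/n)|F|^2$. ∎

## 3 Certified quasiconvex neural network for hyperelasticity

Let $\mathcal I=(\mathcal I_1,\dots,\mathcal I_d)$ generate the algebra of invariant polynomials in $F$. A finite generating set exists by Hilbert's theorem for compact groups (Weyl, 1939). In the isotropic case one can take $\mathcal I=(|F|^2,|\operatorname{cof}F|^2,\det F)$.

For an integer radius $\varrho\ge1$, define the window $\omega_\varrho(F)=\exp\big(-1/(1-|F|^2/\varrho^2)\big)$ for $|F|<\varrho$, and $\omega_\varrho(F)=0$ otherwise. With the Softplus function $\sigma(t)=\ln(1+e^t)$, the trainable core is
$$\psi(F)=\omega_\varrho(F)\sum_iW_i\,\sigma\big(a_i\cdot\mathcal I(F)+b_i\big).\tag{9}$$
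The sum is finite, and the weights have no sign constraints.

Let $c_\varrho\ge1$ bound the derivatives of orders $0$ to $3$ of $\omega_\varrho$ and $\mathcal I$ on $B_\varrho$. We have $|\sigma(t)|\le1+|t|$ and $|\sigma'|,|\sigma''|,|\sigma'''|\le1$. By the product and chain rules,
$$M:=1+15c_\varrho^4\sum_i|W_i|\,(1+|a_i|+|b_i|)^3\tag{10}$$
bounds $|D^j\psi|$ everywhere for $0\le j\le3$.

Choose a level $n\ge\max\{6,\varrho\}$. Let $\mathcal T_n$ be the finite set of pairs $(A,\varphi)$ with $\varphi\in V_N\setminus\{0\}$ for which the entries of $A$ and of all nodal values of $\varphi$ belong to $N^{-5}\mathbb Z\cap[-N^3,N^3]$. Define
$$q(A,\varphi)=-\frac{J_\psi(A,\varphi)}{\|\nabla\varphi\|^2}=\frac{\sum_T\big(\psi(A)-\psi(A+\nabla\varphi_T)\big)}{\sum_T|\nabla\varphi_T|^2},$$
where $\nabla\varphi_T$ is the gradient on the tetrahedron $T$. This is a fixed linear combination of finitely many evaluations of the core.

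The *certified quasiconvex neural network* (CQ-NN) has two further real weights $\alpha,\beta$ and reads
$$\Psi^{\mathcal{NN}}(F)=\psi(F)+\kappa|F|^2+\beta,\qquad\kappa=\max\Big\{0,\ \alpha,\ \max_{\mathcal T_n}q\Big\}+\frac{50M}n.\tag{11}$$
The coefficient $\kappa$ is the output of a finite max-pooling layer and does not depend on $F$. For ordinary convexity, correction by a quadratic term is a familiar device in global optimization (Maranas and Floudas, 1994).

**Proposition 2 (Exact fulfillment of the constraints).** *For all weights, $\Psi^{\mathcal{NN}}$ is smooth, invariant and quasiconvex. Outside $B_\varrho$ it equals $\kappa|F|^2+\beta$, with $\kappa>0$.*

*Proof.* Only quasiconvexity needs an argument. For $\varphi\in V_N\setminus\{0\}$ put $t=\|\nabla\varphi\|$. The volume of the tetrahedra gives $|\nabla\varphi|\le\sqrt{6N^3}\,t\le N^2t$. Taylor's formula gives
$$q(A,\varphi)=-\int_Y\!\int_0^1(1-s)\,D^2\psi(A+s\nabla\varphi)\Big[\frac{\nabla\varphi}t,\frac{\nabla\varphi}t\Big]\,ds\,dy.\tag{12}$$
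In particular, $\mu:=\max\{0,\max_{\mathcal T_n}q\}\le M/2$. We show that
$$q(A,\varphi)\le\mu+M/n\qquad\text{for all }A\text{ and all }\varphi\in V_N\setminus\{0\}.\tag{13}$$

*Case 1: $t>n$.* Here $q\le2M/n^2\le M/n$.

*Case 2: $t\le n$ and $|A|>N^3$.* Both $A$ and $A+\nabla\varphi$ have norm greater than $N^3-nN^2\ge\varrho$. Hence $q=0$.

*Case 3: $N^{-3}\le t\le n$ and $|A|\le N^3$.* The nodal values of $\varphi$ are bounded by $nN^2\le N^3$. Round their entries and those of $A$ to the nearest multiples of $N^{-5}$. The result $(A',\varphi')$ satisfies
$$|A-A'|\le2N^{-5},\qquad\|\nabla\varphi-\nabla\varphi'\|\le3N^{-4}\le\eta t,\qquad\eta:=3/N.$$
Thus $\varphi'\ne0$ and $(A',\varphi')\in\mathcal T_n$. By (12), $q(A,\varphi)\le q(A',\varphi)+MN^{-5}$. By (3), applied to $\psi$,
$$q(A',\varphi)\le\mu(1+\eta)^2+\tfrac M2(2+\eta)\eta\le\mu+M(2+\eta)\eta\le\mu+9M/N.$$
Hence $q(A,\varphi)\le\mu+10M/N$.

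*Case 4: $t<N^{-3}$ and $|A|\le N^3$.* The field $\tilde\varphi=(N^{-3}/t)\varphi$ falls under Case 3. It has the same normalized gradient as $\varphi$, and $|\nabla\tilde\varphi-\nabla\varphi|\le1/N$. So (12) gives $q(A,\varphi)\le\mu+11M/N$.

Since $11/N\le1/n$, inequality (13) holds in all cases. It says that $\psi+(\mu+M/n)|F|^2$ passes the test of level $n$. This function has a $3M$-Lipschitz gradient. By Theorem 1, $\psi+(\mu+49M/n)|F|^2$ is quasiconvex. The claim follows because $\kappa\ge\mu+50M/n$. ∎

**Remark 1.** By (Q3) and coercivity, every CQ-NN admits minimizers in $H^1$ for given boundary values. The growth conditions can be imposed by adding a positive multiple of the polyconvex energy
$$\Psi^{\rm growth}(F)=|F|^4+1/\det F\quad\text{if }\det F>0,\qquad\Psi^{\rm growth}(F)=\infty\quad\text{otherwise}.$$
Both summands give weakly lower semicontinuous functionals on $W^{1,4}$, by (Q3) and Ball (1977). Minimizers therefore exist whenever the infimum is finite. On compact subsets of $\{\det F>0\}$, a sufficiently small multiple does not affect the approximation result of Section 4.

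**Remark 2.** For fixed inner weights $a_i,b_i$, the pairs $(W,\kappa)$ attainable in (11) form a convex polyhedron. Fitting them to stress data by least squares is a convex quadratic program.

## 4 Universal approximation theorem for frame-indifferent quasiconvex functions

We first approximate quasiconvex functions with a *quadratic tail*, meaning that they equal $\alpha|F|^2+\beta$ outside some ball, with $\alpha\ge0$. We then show that the behavior of a quasiconvex function at infinity can be changed without altering it on a given ball. The theorem follows by combining the two results.

All mollifiers are smooth, non-negative, radial and compactly supported in $\mathbb R^{3\times3}$. Convolution with them preserves invariance, quasiconvexity and the existence of a quadratic tail.

**Lemma 3 (Universal approximation for functions with a quadratic tail).** *Let $f$ be invariant and quasiconvex with a quadratic tail, and let $\varepsilon>0$. Then there is a CQ-NN with*
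$$|\Psi^{\mathcal{NN}}(F)-f(F)|\le\varepsilon(1+|F|^2)\qquad\text{for all }F.$$
*If $f$ is smooth and $k,r$ are given, one can also achieve $\|\Psi^{\mathcal{NN}}-f\|_{C^k(B_r)}\le\varepsilon$.*

*Proof.* The mollifications of $f$ converge uniformly on the whole space, so we may assume that $f$ is smooth. We may also assume $k\ge2$.

Write $f=h+\alpha|F|^2+\beta$. Choose an integer $\varrho>r$ such that the support of $h$ lies in the interior of $B_\varrho$. Then $h/\omega_\varrho$, extended by zero, is smooth and invariant.

Approximate this function in $C^k(B_\varrho)$ by a polynomial. Averaging over $SO(3)\times\mathcal G$ does not increase the error, and it produces a polynomial in $\mathcal I$. Shallow networks with a smooth non-polynomial activation approximate smooth functions in $C^k$ on compact sets (Pinkus, 1999, Theorem 4.1). Hence, for any $\delta>0$, there is a core (9) with
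$$\|\psi-h\|_{C^k(\mathbb R^{3\times3})}\le\delta.$$

Quasiconvexity of $f$ means that $-J_h(A,\varphi)\le\alpha\|\nabla\varphi\|^2$. Applying (12) to $\psi-h$ gives $q\le\alpha+\delta/2$ on $\mathcal T_n$, at every level $n$.

The number $M$ does not depend on the level. We can therefore choose $n\ge\max\{6,\varrho,100M/\delta\}$. With the weights $\alpha,\beta$ taken from $f$, this gives $\alpha\le\kappa\le\alpha+\delta$. Since
$$\Psi^{\mathcal{NN}}-f=(\psi-h)+(\kappa-\alpha)|F|^2,$$
both assertions follow for small $\delta$. ∎

The next lemma follows the truncation argument of Zhang (1992). It uses the classical Lipschitz truncation (Acerbi and Fusco, 1984; Zhang, 1992) in periodic form. There is an absolute constant $C_0$ such that, for every periodic Lipschitz field $u$ and every $\lambda>0$, there is a periodic Lipschitz field $v$ with
$$|\nabla v|\le C_0\lambda,\qquad|Y\cap\{u\ne v\}|\le\frac{C_0}\lambda\int_{Y\cap\{|\nabla u|>\lambda\}}|\nabla u|.\tag{14}$$
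Indeed, $u$ is $C\lambda$-Lipschitz on the periodic set where the maximal function of $|\nabla u|$ is at most $2\lambda$. The weak $(1,1)$ inequality bounds the complement of this set, and McShane's extension formula preserves periodicity. If the set is empty, take $v=0$. Recall also that $\nabla u=\nabla v$ almost everywhere on $\{u=v\}$.

**Lemma 4 (Reduction to linear growth).** *Let $f$ be finite, invariant and quasiconvex, and let $r>0$. Then there is an invariant quasiconvex function $\tilde f$ with $\tilde f=f$ on $B_r$ and $-C\le\tilde f\le C(1+|F|)$.*

*Proof.* Let $H$ be the maximum of $|f|$ on $B_{r+4C_0r}$. Put
$$\bar f=\max\{-H,\min\{f,H\}\},\qquad g=\bar f+\frac{HC_0}r\,(|F|-r)_+.$$
Let $A\in B_r$, and let $u$ be a test field as in (2), extended periodically. Take $v$ from (14) with $\lambda=4r$. Then $\bar f(A+\nabla v)=f(A+\nabla v)$, so (Q1) and (14) give
$$\int_Y\bar f(A+\nabla u)\ge f(A)-2H\,|Y\cap\{u\ne v\}|\ge f(A)-\frac{HC_0}{2r}\int_{Y\cap\{|\nabla u|>4r\}}|\nabla u|.$$
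Where $|\nabla u|>4r$, we have $|A+\nabla u|-r\ge|\nabla u|/2$. The second term of $g$ thus compensates the loss, and $\int_Yg(A+\nabla u)\ge f(A)=g(A)$. By (Q2), $\tilde f=g^{\rm qc}$ has the required properties. ∎

**Theorem 5 (Universal approximation theorem for quasiconvex functions).** *Let $\mathcal G$ be a closed subgroup of $SO(3)$, let $\Psi\in\mathcal Q$ be invariant, let $K\subset\mathbb R^{3\times3}$ be compact and let $\varepsilon>0$.*

*(a) If $\Psi|_K$ is finite and continuous, then there is a CQ-NN with*
$$\sup_{F\in K}|\Psi^{\mathcal{NN}}(F)-\Psi(F)|<\varepsilon.$$

*(b) If $\Psi$ is finite and of class $C^k$ near $K$, where $k\in\mathbb N$, then there is a CQ-NN with*
$$\max_{0\le j\le k}\ \sup_{F\in K}|D^j\Psi^{\mathcal{NN}}(F)-D^j\Psi(F)|<\varepsilon.$$

*Proof.* (a) For each $A\in K$, choose a finite quasiconvex function $f_A\le\Psi$ with $f_A(A)>\Psi(A)-\varepsilon/2$. By continuity and compactness, the maximum of finitely many of these functions exceeds $\Psi-\varepsilon/2$ on $K$. Maximize also over the substitutions $F\mapsto QFG$. This gives a finite, invariant, quasiconvex function $f$ with
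$$\Psi-\varepsilon/2<f\le\Psi\quad\text{on }K.$$

Choose $r$ with $K\subset B_r$, and take $\tilde f$ from Lemma 4. For a large constant $b$, the function
$$\hat f=\max\{\tilde f,\ |F|^2-b\}$$
equals $f$ on $B_r$. It is invariant and quasiconvex and has a quadratic tail. Lemma 3 approximates it within $\varepsilon/2$ on $B_r$.

(b) Let $K'$ be a compact neighborhood of $K$ inside an open set on which $\Psi$ is $C^k$. Fix a mollifier $\zeta$ with support so small that $K+\operatorname{supp}\zeta$ lies in the interior of $K'$ and
$$\|\Psi*\zeta-\Psi\|_{C^k(K)}<\varepsilon/3.$$
The construction in (a), applied to $K'$, provides $\hat f$ arbitrarily close to $\Psi$ on $K'$. Placing the derivatives on $\zeta$, we can therefore achieve
$$\|(\hat f-\Psi)*\zeta\|_{C^k(K)}\le C(\zeta,k)\sup_{K'}|\hat f-\Psi|<\varepsilon/3.$$
The function $\hat f*\zeta$ is smooth, invariant and quasiconvex and has a quadratic tail. Lemma 3 approximates it within $\varepsilon/3$ in $C^k(K)$. ∎

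**Remark 3.** Continuity in (a) is necessary for uniform approximation by continuous networks. For $\mathcal G=SO(3)$, part (a) covers every energy that CSSV-NNs approximate. More generally, no architecture with finite, invariant, quasiconvex outputs can approximate a larger class on compact sets, since each of its outputs is itself a limit of CQ-NNs. The approximating CQ-NNs need not be polyconvex, even if the target is.

## 5 Approximation of quasiconvex hulls and minimizers

Approximation on compact sets does not by itself control boundary value problems, because deformation gradients may be unbounded. Under standard growth conditions, the approximation can be made one-sided on the whole space. The following lemma is known in essence (Marcellini, 1985; Kristensen, 1999b). A proof is included for completeness.

**Lemma 6 (Monotone reduction to linear growth).** *Let $f$ be quasiconvex with $c(1+|F|^p)\le f\le C(1+|F|^p)$, where $c>0$ and $p>1$. Put $g_j=\min\{f,j(1+|F|)\}$. Then $f_j=g_j^{\rm qc}$ increases pointwise to $f$.*

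*Proof.* Clearly $f_j\le f_{j+1}\le f$. Fix $A$ and an integer $S\ge1$. Below, $C'$ denotes constants that depend only on $A,c,C,p$. Take $j\ge2^{S(p-1)}$ so large that $g_j=f$ on the ball of radius $|A|+C_02^S$.

In (Q2) it suffices to consider fields $u$ with $\int_Yg_j(A+\nabla u)\le f(A)$. These satisfy
$$\int_Y\min\{|\nabla u|^p,\ j|\nabla u|\}\le C'.\tag{15}$$
For $\lambda=2^i$ with $1\le i\le S$, the truncation $v$ from (14) gives
$$f(A)\le\int_Yf(A+\nabla v)\le\int_Yg_j(A+\nabla u)+C'\lambda^{p-1}\int_{Y\cap\{|\nabla u|>\lambda\}}|\nabla u|.$$
Average this inequality over $i$. Since
$$\sum_{1\le i\le S,\ 2^i<t}2^{i(p-1)}\le C'\min\{t^{p-1},j\},$$
inequality (15) bounds the averaged last term by $C'/S$. Hence $f(A)\le f_j(A)+C'/S$, and $S$ was arbitrary. ∎

**Theorem 7 (Approximation of hulls and minimizers).** *Let $g$ be continuous and invariant with $c|F|^p-C\le g\le C(1+|F|^p)$, where $c>0$ and $p\ge2$. Then there are CQ-NNs with*
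$$\Psi_1<\Psi_2<\dots\le g^{\rm qc}\quad\text{on }\mathbb R^{3\times3},\qquad\Psi_j\to g^{\rm qc}\quad\text{locally uniformly}.$$
*Let $\Omega$ be a bounded Lipschitz domain, let $u_0\in W^{1,p}(\Omega;\mathbb R^3)$, and let $u_j$ minimize $E_j(u)=\int_\Omega\Psi_j(\nabla u)$ on $u_0+H^1_0$. Then*
$$E_j(u_j)\ \nearrow\ e:=\inf_{u\in u_0+W_0^{1,p}}\int_\Omega g(\nabla u).$$
*The sequence $(u_j)$ is bounded in $H^1$, and each of its weak cluster points minimizes $\int_\Omega g^{\rm qc}(\nabla u)$ on $u_0+W^{1,p}_0$.*

*Proof.* After adding a constant, we may assume $g\ge c(1+|F|^p)$. This lower bound is convex, so it also holds for $f=g^{\rm qc}$. In particular, $f\ge\gamma$, where $\gamma(F)=\frac c2(1+|F|^2)$.

With $f_j$ from Lemma 6, set
$$h_j=(1-2^{-j})\max\{f_j,\gamma\},\qquad j\ge1.$$
These functions are invariant and quasiconvex and have quadratic tails. They converge pointwise to $f$ and satisfy $h_{j+1}-h_j\ge2^{-j-1}\gamma$.

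Lemma 3 provides CQ-NNs with $|\Psi_j-h_j|\le2^{-j-2}\gamma$ everywhere. They increase strictly to $f$, and $\Psi_1\ge\frac38\gamma$. The convergence is locally uniform by Dini's theorem.

The minimizers $u_j$ exist by Remark 1. The numbers $E_j(u_j)$ increase and are at most $e$, so $(u_j)$ is bounded in $H^1$. Let a subsequence converge weakly to $u$. For fixed $i$, (Q3) gives along this subsequence
$$E_i(u)\le\liminf_jE_i(u_j)\le\lim_jE_j(u_j)\le e.$$
By monotone convergence,
$$\int_\Omega f(\nabla u)\le\lim_jE_j(u_j)\le e.$$
Thus $\nabla u\in L^p$, and $u\in u_0+W_0^{1,p}$ because $\Omega$ is Lipschitz. By (Q4), the left-hand side is at least $e$. Both inequalities are therefore equalities. ∎

**Remark 4.** Finite element fields inserted into (Q2) give upper bounds for $g^{\rm qc}$. By Proposition 2, every CQ-NN below $g$ is a guaranteed lower bound, and Theorem 7 shows that these lower bounds leave no gap. Polyconvex networks below $g$ can reach at most the polyconvex hull.

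## 6 Example of an isotropic energy beyond polyconvex networks

**Proposition 8 (Strict enlargement of the approximable class).** *There are an energy $\Psi\in\mathcal Q$, a set $K$ of ten positive diagonal matrices and a number $\varepsilon_0>0$ with the following properties. The energy is frame-indifferent and isotropic, is finite and continuous on $\{\det F>0\}$, and satisfies the growth conditions. Every polyconvex function $P$ satisfies $\max_K|P-\Psi|\ge\varepsilon_0$.*

*Proof.* Apply Lemma 4 to $f=\det$ with $r=3$ and $\mathcal G=SO(3)$. Since $\tilde f$ grows at most linearly, there is $T>2$ with $\tilde f(TI)<T^3$, where $I$ is the identity matrix.

The eight points $m(\nu)$ with $\nu\in\{\frac12,\frac32\}^3$ are affinely independent, because trilinear interpolation on a cube is uniquely solvable. Their barycenter is $m(1,1,1)$, which therefore lies in the interior of their convex hull in $\mathbb R^7$. For small $\tau>0$ there are thus weights $\tau_\nu\ge0$ with
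$$\tau+\sum_\nu\tau_\nu=1,\qquad m(1,1,1)=\tau\,m(T,T,T)+\sum_\nu\tau_\nu\,m(\nu).$$

Let $K$ consist of $I$, $TI$ and the eight matrices $\operatorname{diag}\nu$. Define
$$\mathcal L(P)=P(I)-\tau P(TI)-\sum_\nu\tau_\nu P(\operatorname{diag}\nu).$$
Jensen's inequality gives $\mathcal L(P)\le0$ for every polyconvex $P$ that is finite on $K$. Moreover, $\mathcal L(\det)=0$.

All points of $K$ other than $TI$ lie in $B_3$, where $\tilde f=\det$. Hence
$$\mathcal L(\tilde f)=\tau\big(T^3-\tilde f(TI)\big)>0.$$
For small $\delta>0$, the energy $\Psi=\tilde f+\delta\,\Psi^{\rm growth}$ still satisfies $\mathcal L(\Psi)>0$, and it has the stated properties. Finally,
$$\mathcal L(\Psi)\le\mathcal L(\Psi-P)\le2\max_K|\Psi-P|,$$
so the claim holds with $\varepsilon_0=\mathcal L(\Psi)/2$. ∎

The error $\varepsilon_0$ persists for CSSV-NNs and for the architectures of Schneider (2026), whatever their size. By Theorem 5, CQ-NNs approximate this energy to any accuracy on every compact subset of $\{\det F>0\}$.

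## 7 Conclusion

Universal approximation with exactly enforced constraints extends from polyconvex to quasiconvex hyperelasticity. The theorem holds for every closed material symmetry group and includes stresses, tangent moduli and higher derivatives. Under standard growth conditions it also covers quasiconvex hulls and minimizers. It rests on the fact that, for functions with Lipschitz gradient, one finite element mesh decides quasiconvexity up to an explicit margin that vanishes under refinement.

Two limitations remain. First, the margin decays only like $\log\log N/\log N$, so the set $\mathcal T_n$ is far too large for direct computation. No numerical implementation is claimed, and the optimal decay is not determined here. Second, energies with infinite values are covered when they are suprema of finite quasiconvex functions. It is not decided here whether every energy that satisfies Morrey's inequality for orientation-preserving deformations can be approximated in this way.
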